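# Nearly Identical Primaries, Nearly Additive Penalties: Exponentially Many Equilibria and PPAD-Completeness in Spectrum Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sarkar showed that price competition among primaries with privately known channel qualities has a unique Nash equilibrium (NE), given by an explicit recursion. They assume statistically identical primaries and a single crossing condition on the penalty functions, which additive penalties satisfy. We show that uniqueness and tractability are lost when these two hypotheses are relaxed together by an arbitrarily small factor. Fix a small $\delta>0$ and consider two primaries and one secondary. Require that the primaries' probabilities of each state agree up to a factor $1\pm\delta$, and that in each state the price, as a function of the penalty, has slope within $\delta$ of one. For every $k$, some such market with $O_\delta(k)$ states has $2^k$ exact NEs with pairwise different profit vectors. When the number of states is part of the input, finding an $\epsilon$-NE of such a market is PPAD-complete for inverse polynomial $\epsilon$, although it takes polynomial time for constant $\epsilon$.

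## I. Introduction

A license holder (primary) that offers an idle channel to unlicensed users (secondaries) knows the quality of its own channel only. Secondaries compare offers through a penalty, which rises with the price and falls with the quality. Ghosh and Sarkar [1] solved this game for identical primaries whose penalty functions obey a single crossing condition. The symmetric NE is unique, and one pass through the channel states computes it. They ask for a characterization in the asymmetric setting. Real primaries are at best approximately identical, and real penalties at best approximately of a convenient form. We therefore ask the most modest version of their question: does the solution extend to markets that are within a fixed small factor of their model?

Earlier results suggest that it might. Under the hypotheses of [1] there is no asymmetric NE [2], although one can exist if single crossing is dropped. With a single available state, the NE is unique for arbitrary availability probabilities [3]. With additive penalties and one secondary, the market is a first-price auction among risk-neutral bidders with discrete values. Such auctions have an essentially unique equilibrium however asymmetric the bidders are [4]. Two NEs have been reported in a different asymmetric duopoly, where sellers own several units [5].

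On the computational side, first-price auctions are PPAD-hard with subjective priors [6], with a nonstandard tie-breaking rule [7], and with correlated priors [8]. So is price competition on a network [9]. These reductions use a growing number of players. For two i.i.d. bidders and discrete bids, it is NP-hard to decide whether an approximate *pure* equilibrium exists [10]. We know of no earlier hardness result for finding a mixed equilibrium of a first-price auction with two bidders, independent private types and uniform tie-breaking.

We answer the question in the negative, already for two primaries and one secondary. We define $\delta$-close markets, which for $\delta=0$ are symmetric and have additive penalties (Section II). For every $\delta>0$ we build $\delta$-close markets whose equilibrium profits solve any prescribed system of linear threshold conditions (Sections III-A and III-B). This yields exponentially many exact NEs (Section III-C) and PPAD-completeness at inverse polynomial accuracy (Section III-D). Hence, unless all PPAD problems are solvable in polynomial time, no efficient analogue of the recursion in [1] covers these markets for any fixed $\delta>0$. Without the restriction on slopes, hardness also holds for convex penalties, and for separable penalties with exponentially large prices (Section IV).

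The construction rests on two ideas.

- When states of the two primaries use interlocking penalty ranges, they affect each other with opposite signs, as in a zero-sum game. Each effect, however, is weighted by that primary's own tail probability. A slight asymmetry makes the ratio of the weights vary with the penalty, and then the two effects can be prescribed independently.
- With nearly additive penalties, a state reacts far more strongly to its own profit level than to the rival's. We suppress this reaction by placing a long ladder of intermediate states on either side of it.

We reduce from the threshold games of Papadimitriou and Peng [11], in the gadget tradition of [12]. One primary copies the other, as in imitation games [13]. Lemma 2 is a quantitative form of the classical arguments against gaps and atoms [14], [1]. Relay firms serve a purpose similar to our ladders in a recent reduction for Cournot networks [15].

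*Proofs are collected in Section VI.*

## II. System Model

We use the model of [1] with two primaries and one secondary, and we let the state probabilities depend on the primary. The rival of primary $i\in\{1,2\}$ is denoted $i'$.

The channel of primary $i$ is in state $j\in\{1,\dots,n\}$ with probability $q_{i,j}>0$. It is unavailable (state $0$) with probability $1-q_i>0$, where $q_i=\sum_j q_{i,j}$. The two states are independent, and each primary sees only its own.

A price $p$ in state $j$ gives the penalty $g_j(p)$. The functions $g_j$ are common to both primaries and are continuous increasing bijections of $\mathbb R$. Their inverses satisfy $f_1<f_2<\dots<f_n$ pointwise. The secondary buys the available channel of lowest penalty, provided that this penalty is at most $v$. Ties are broken uniformly. A sale at penalty $x$ in state $j$ earns $f_j(x)-c$, where $c$ is the transition cost. The single crossing condition of [1] is

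$$\frac{f_j(x)-c}{f_{j'}(x)-c}\ \text{ is strictly increasing in } x>g_j(c)\text{ whenever } j<j'. \tag{1}$$

In state $j$, primary $i$ draws its penalty from a distribution $\psi_{i,j}$. Let $r_i(x)$ be the probability that its offer at penalty $x$ is bought. Put

$$\phi_{i,j}(x)=(f_j(x)-c)\,r_i(x),\qquad u_{i,j}=\sup_x\phi_{i,j}(x).$$

We call $u_{i,j}-\phi_{i,j}(x)$ the *regret* of $x$.

**Definition 1.** A strategy profile is an *$\epsilon$-NE* if the expected regret under $\psi_{i,j}$ is at most $\epsilon$ for all $i$ and all $j\ge1$. An NE is a $0$-NE, and $(u_{i,j})$ is its *profit vector*.

**Definition 2.** Let $0\le\delta<1/2$. A market normalized by $v=c=1$ and $0<f_j(1)-c\le2$ is *$\delta$-close* if, for every $j$,

1. $1-\delta\le \dfrac{f_j(x)-f_j(x')}{x-x'}\le1+\delta$ for all $x\ne x'$;
2. $1-\delta\le q_{1,j}/q_{2,j}\le1+\delta$.

A $0$-close market is symmetric and has additive penalties $g_j(p)=p-h(j)$. It satisfies (1), so it has a unique and explicit NE [1], [2]. For $\delta>0$, each $f_j$ differs from an additive one by a $\delta$-Lipschitz function, and (1) may fail.

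In computational statements the probabilities are rational, and each $f_j$ is an explicitly listed rational piecewise linear function. The integer $1/\epsilon$ is given in unary. The output is a profile of finitely supported rational distributions. Our lower bounds also hold for any output format in which the distribution functions can be evaluated in polynomial time.

## III. NEs of δ-Close Markets: Structure, Multiplicity and Computation

We first construct a family of markets. Next we identify properties that all of their approximate NEs share. Multiplicity and hardness both follow from these properties.

### A. Construction of the market

Fix $\delta\in(0,1/2)$ and a rational $\theta>0$ that is sufficiently small in terms of $\delta$. Constants in $O(\theta)$ are absolute. All other implied constants may depend on $\theta$ and on nothing else.

The data are a matrix $P\in[-1,1]^{k\times k}$, a vector $b\in[-1,1]^k$, and an integer $N$ that is sufficiently large in terms of $\theta$. Let

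$$\mathcal E=\{(\alpha,\beta):\alpha=\beta\text{ or }P_{\alpha\beta}\neq0\},$$

and let $d\le k$ be the largest number of elements of $\mathcal E$ in a row or column. Put

$$\Delta=(kN)^{-6},\qquad w=\Delta/\theta,\qquad v=c=1 .$$

We describe a penalty $x\in[e^{-3},1]$ by the coordinate $t=2+\log x\in[-1,2]$.

**States.** There are two classes of states. Class $\mathcal A$ contains a *ground state* $A^0$ and, for each $\alpha\le k$, a *ladder* $A^1_\alpha,\dots,A^N_\alpha$. We set $A^0_\alpha=A^0$. Class $\mathcal B$ is defined in the same way. Thus $n=2(kN+1)$. We number the states so that all of $\mathcal B$ precedes all of $\mathcal A$.

**Baseline.** Let $\tau_1=1+3\theta$ and $\tau_2=1$, and define

$$\bar S_i(t)=\exp\big(-t-\theta\,(t-\tau_{i'})^+\big),\qquad t\in[0,2]. \tag{2}$$

Let $\mu_i$ be the measure $-d\bar S_i$ on $[0,2]$. The function $\bar S_i$ will approximate the tail of the offer of primary $i$.

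**Loops.** We consider walks on $\mathcal A\times\mathcal B$ in which each step moves one coordinate by one rung of a ladder. The *positive $(\alpha,\beta)$-loop* starts at $(A^0,B^0)$ and has $4N$ steps. It climbs ladder $B_\beta$, climbs $A_\alpha$, descends $B_\beta$, and descends $A_\alpha$. The *negative loop* is the same walk reversed.

Let $Z=\{1+\theta,\,1+2\theta\}$. On $Z$ the ratio $\bar S_1/\bar S_2$ takes the distinct values $e^{-\theta^2}$ and $e^{-2\theta^2}$. So, for each $(\alpha,\beta)\in\mathcal E$, solving a nonsingular $2\times2$ system and rounding gives integers $\nu^\zeta_{\alpha\beta}=O(N^2)$, $\zeta\in Z$, with

$$\sum_{\zeta\in Z}\nu^\zeta_{\alpha\beta}\bar S_1(\zeta)=N^2P_{\alpha\beta}+O(1),\qquad -\sum_{\zeta\in Z}\nu^\zeta_{\alpha\beta}\bar S_2(\zeta)=N^2\,\mathbf 1\{\alpha=\beta\}+O(1). \tag{3}$$

This is where the asymmetry is used.

For each $\zeta\in Z$, form one walk by concatenating, over $(\alpha,\beta)\in\mathcal E$, $|\nu^\zeta_{\alpha\beta}|$ copies of the $(\alpha,\beta)$-loop that has the sign of $\nu^\zeta_{\alpha\beta}$. Let $M_\zeta$ be its number of steps. Place its $e$-th step at $t_e=\zeta+10we$, and call $[\zeta,\zeta+10w(M_\zeta+1)]$ a *work zone*. The total number of steps $M$ satisfies

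$$M=O(k^2N^3),\qquad M^2\Delta=O(1),\qquad nM\Delta=O(N^{-2}). \tag{4}$$

In particular, each work zone is shorter than $\theta/2$.

**Homes.** Give each non-ground state $j$ two closed intervals $V_j^+$ and $V_j^-$ of length $1/(4n)$. Place them in $[1/4,3/4]$ for $j\in\mathcal A$ and in $[5/4,7/4]$ for $j\in\mathcal B$, with all gaps at least $1/(4n)$. For large $N$ these gaps exceed $4w$.

The *home* $I_j$ of a non-ground state $j$ consists of $V_j^+$ and the closed subintervals of the work zones on which the walk has a coordinate equal to $j$. Put $J_j=V_j^-$. For the ground state $o$ of a class, the home $I_o$ is the closure of the complement in $\mathbb R$ of the other homes of that class, and $J_o$ is the union of the intervals $V_j^+$ of that class. For every state define

$$\ell_j(t)=\min\Big\{4,\ \frac{\operatorname{dist}(t,I_j)}{w},\ 1+\frac{\operatorname{dist}(t,J_j)}{w}\Big\}. \tag{5}$$

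**Penalty functions.** For $x=e^{t-2}\in[e^{-3},1]$ let

$$f_j(x)=c+x\exp\big(5j\Delta+\pi_j(t)-\Delta\,\ell_j(t)\big),\qquad \pi_j(t)=\begin{cases}2\theta,&j\in\mathcal A,\\ \theta t,&j\in\mathcal B.\end{cases} \tag{6}$$

Extend $f_j$ continuously with slope one outside this interval.

**Probabilities.** Start from

$$q_{i,j}=\mu_i\big(I_j\cap[0,\tau_i]\big)\ \ (j\in\mathcal A),\qquad q_{i,j}=\mu_i\big(I_j\cap[\tau_i,2]\big)\ \ (j\in\mathcal B). \tag{7}$$

Then, for each $\alpha$, subtract $\Delta N^2b_\alpha$ from $q_{1,A_\alpha^N}$ and add it to $q_{1,A^0}$. This is the only place where $b$ enters.

**Lemma 1.** *The resulting market $\mathcal M(P,b,N)$ satisfies the model assumptions of Section II and is $\delta$-close.*

### B. Structure of an approximate NE

Fix a strategy profile in $\mathcal M(P,b,N)$. Let $X_i$ be the offer of primary $i$ in the coordinate $t=2+\log x$. We set $X_i=-\infty$ if $x\le0$, and $X_i=+\infty$ if $x>1$ or the channel is unavailable. Let $S_i(t)=\Pr(X_i>t)$. For $t\in[-1,2]$ the sale probability is $r_i(t)=\frac12\big(S_{i'}(t-)+S_{i'}(t)\big)$. Define

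$$\rho_{i,j}(t)=\frac{u_{i,j}}{f_j(e^{t-2})-c},\qquad R_i(t)=\min_j\rho_{i,j}(t). \tag{8}$$

Thus $\rho_{i,j}(t)$ is the sale probability that would make $t$ optimal in state $j$, and $r_i\le R_i$.

**Definition 3.** An offer $t$ is *good* for primary $i$ in state $j$ if $t\in[-1,2]$ and $r_i(t)\ge\rho_{i,j}(t)-\eta$. The profile is *$\eta$-accurate* if, in every state $j\ge1$, each primary's offer is good with probability at least $1-\eta$.

Throughout, $0<\eta\le\Delta^3$.

**Observation 1.** *An offer that is not good has regret at least $\eta/25$. Hence every $\epsilon$-NE with $\epsilon\le\eta^2/25$ is $\eta$-accurate.*

The next four lemmas concern an arbitrary $\eta$-accurate profile. The first says that a primary's profits determine the distribution of its rival's offer.

**Lemma 2.** *Let $\xi=60\eta$.*

*(a) For both $i$ and all $t\in[-1,2-\xi]$, $S_{i'}(t)=\min\{1,R_i(t)\}+O(\eta)$.*

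*(b) For at least one $i$, $S_i(2-\xi)=1-q_i+O(\eta)$.*

For a state $j$ whose class has ground state $o$, define the normalized profit

$$z_{i,j}=\Delta^{-1}\log(u_{i,j}/u_{i,o})-5(j-o).$$

By (6), there are numbers $\gamma_i,\sigma_i$ such that

$$\log\rho_{i,j}(t)=\gamma_i-t-\theta(t-\sigma_i)\mathbf 1\{j\in\mathcal B\}+\Delta\big(z_{i,j}+\ell_j(t)\big). \tag{9}$$

Primary $i$ switches from class $\mathcal A$ to class $\mathcal B$ near $\sigma_i$.

**Lemma 3.** *For both $i$, $\gamma_i=O(\Delta)$ and $\sigma_i=\tau_i+O(\Delta)$.*

So in the work zones primary 1 uses class $\mathcal A$ and primary 2 uses class $\mathcal B$. Accordingly, we associate $i=1$ with the states and steps of $\mathcal A$, and $i=2$ with those of $\mathcal B$. For a state $j$ and its associated primary $i$, write $z_j=z_{i,j}$. Let $m_j$ be the probability that this primary is in state $j$ and $X_i$ lies outside both work zones.

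**Lemma 4.** *For every non-ground state $j$:*

*(a) $|z_j|\le1+\Delta$;*

*(b) if $z_j\le1-\Delta$, then $m_j\ge\mu_i(V_j^+)-O(\Delta)$;*

*(c) if $z_j\ge-1+\Delta$, then $m_j\le\mu_i(V_j^+)+O(\Delta)$.*

Let $\lambda_1=(1+\theta)/\theta$ and $\lambda_2=1/\theta$. Suppose that step $e$, in the zone starting at $\zeta$ and associated with primary $i$, moves from $j^-$ to $j^+$ while the other coordinate stays at $j^*$. Define

$$\Phi_e=\bar S_i(\zeta)\big(z_{j^*}-\lambda_i(z_{j^+}-z_{j^-})\big). \tag{10}$$

For a non-ground state $j$, let $E_j$ be the sum of $\Phi_e$ over the steps entering $j$, minus the sum over the steps leaving $j$. If $j=A_\alpha^N$, add $N^2b_\alpha$ to $E_j$.

**Lemma 5.** *There is a constant $C=C(\theta)$ such that $E_j>C$ implies $z_j>1-\Delta$, and $E_j<-C$ implies $z_j<-1+\Delta$.*

Finally let $y_\alpha=z_{B_\alpha^N}$. The vector $y$ is an explicit function of the profits $u_{2,j}$ of primary 2.

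**Theorem 1.** *There is a constant $K=K(\delta)\geq 1$ with the following property. If $N\ge Kd$, then $\mathcal M(P,b,N)$ is $\delta$-close, and every $\Delta^3$-accurate profile satisfies, for all $\alpha$, $|y_\alpha|\le1+\Delta$ and*

$$\begin{aligned}(Py+b)_\alpha>Kd/N&\ \Longrightarrow\ y_\alpha>1-\Delta,\\ (Py+b)_\alpha<-Kd/N&\ \Longrightarrow\ y_\alpha<-1+\Delta.\end{aligned} \tag{11}$$

*In particular, this holds in every $\epsilon$-NE with $\epsilon\le\Delta^6/25$.*

*Remark.* In [1], the profit in each state is determined by the states below it, which is why a recursion works. In (11), the profits depend on one another through an arbitrary matrix.

### C. Multiplicity of NEs

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ such that, for every $k\ge1$, some $\delta$-close market with at most $C_\delta k$ states has $2^k$ exact NEs with pairwise different profit vectors.*

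### D. Computation of an NE

**Theorem 3.** *Fix a rational $\delta\in(0,1/2)$.*

*(a) Given a $\delta$-close market and $1/\epsilon$ in unary, finding an $\epsilon$-NE is PPAD-complete.*

*(b) An $\epsilon$-NE of a $\delta$-close market can be found in time $2^{O(1/\epsilon)}$ times a polynomial in the input size.*

Thus these markets have a polynomial time approximation scheme. They have no fully polynomial one, unless all PPAD problems are solvable in polynomial time.

## IV. Convex and Separable Penalty Functions

In [2], condition (1) is motivated by penalties that are both *separable*, meaning $g_j(p)=h_1(p)-h_2(j)$, and *convex* in the price. Neither property alone makes the nearly symmetric duopoly tractable.

**Theorem 4.** *Fix a rational $\delta\in(0,1/2)$. Consider markets that satisfy item 2 of Definition 2, with no normalization and no restriction on slopes. Finding an $\epsilon$-NE, with $1/\epsilon$ in unary, is PPAD-hard in each of the following cases:*

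*(a) every $g_j$ is convex;*

*(b) $g_j(p)=h(p)-j$ for one increasing function $h$, where prices are written in binary and may be exponential in $n$.*

Case (b) is a first-price auction with a reserve price, in which two bidders have independent private values and a common increasing utility function.

## V. Discussion and Future Work

For no fixed $\delta>0$ do the uniqueness and, under the usual complexity assumption, the efficient computability in [1] extend to all $\delta$-close markets.

Our examples have three limitations. The numbers of states and of slope changes grow as $\delta$ shrinks, so we do not claim that any fixed market of [1] is unstable. The profit differences that we prove in Theorem 2 are only inverse polynomial in $k$. The penalties must be nonlinear, so we obtain no hardness for auctions among exactly risk-neutral bidders.

It would be interesting to find the least number of states at which a $\delta$-close market can have two profit vectors. We also leave open whether hardness persists for markets that are $\delta$-close and have convex penalties at the same time.

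## VI. Appendix

### A. Proof of Section III-A

*Proof of Lemma 1.* For large $N$ we have $n\Delta\le\theta$. The exponent in (6) is therefore $O(\theta)$. It is $2\theta$-Lipschitz in $t$, because $\ell_j$ is $(1/w)$-Lipschitz. Hence $f_j'=1+O(\theta)$ almost everywhere, and $f_j(1)-c=1+O(\theta)$.

If $j<j'$, then $\pi_j\le\pi_{j'}$ and $|\ell_j-\ell_{j'}|\le4$. So the exponent of $j'$ exceeds that of $j$ by at least $\Delta$, and $f_{j'}-f_j\ge\Delta/25$ everywhere.

The densities of $\mu_1$ and $\mu_2$ lie in $[1/10,2]$, and their ratio is $1+O(\theta)$. By (4), every non-ground state satisfies

$$q_{i,j}=\mu_i(V_j^+)+O\Big(\frac1{nN^2}\Big),\qquad \mu_i(V_j^\pm)\ge\frac1{40n}. \tag{12}$$

So $q_{i,j}>0$ and $q_{1,j}/q_{2,j}=1+O(\theta)$ for large $N$.

The same holds for the ground states. Their homes contain $[0,1/4]$ and $[7/4,2]$ respectively, the ranges in (7) differ between the primaries by length $3\theta$, and the adjustment by $b$ is at most $kN^2\Delta$. Finally,

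$$\sum_{j\in\mathcal A}q_{i,j}=1-\bar S_i(\tau_i),\qquad q_i=1-\bar S_i(2)<1. \tag{13}$$

Taking $\theta$ small in terms of $\delta$ completes the proof. ∎

### B. Proofs of Section III-B

*Proof of Observation 1.* The penalty $v$ sells whenever the rival is unavailable. Therefore

$$e^{-2+O(\theta)}=(1-q_{i'})(f_j(1)-c)\le u_{i,j}\le f_j(1)-c=e^{O(\theta)}.$$

Also $f_j(e^{-3})-c=e^{-3+O(\theta)}$. It follows that $u_{i,j}\ge1/8$, that $\rho_{i,j}(-1)>2$, and that $1/10\le\rho_{i,j}\le25$ on $[-1,2]$.

Penalties $x\le e^{-3}$ earn at most $u_{i,j}/2$, and penalties $x>1$ earn nothing. Both kinds have regret at least $1/16$. Any other offer that is not good has regret at least $\eta\,(f_j(x)-c)\ge\eta/25$. Markov's inequality gives the second claim. ∎

The function $\log\rho_{i,j}$ has slope $-1+O(\theta)$, and hence so does $\log R_i$. With the bounds just proved, this gives

$$\tfrac1{20}(t'-t)\le R_i(t)-R_i(t')\le30\,(t'-t)\qquad(-1\le t\le t'\le2). \tag{14}$$

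Call $t$ a *good point* of primary $i$ if it is good in some state, that is, if $t\in[-1,2]$ and $r_i(t)\ge R_i(t)-\eta$. The point $-1$ is not good. Every subset of $[-\infty,2]$ that contains $X_i$ with probability more than $\eta$ contains a good point of $i$.

*Proof of Lemma 2.* We have $S_{i'}\le r_i\le R_i$. By continuity of $R_i$, also $S_{i'}(t-)\le R_i(t)$ for $t\in(-1,2]$. Hence

$$R_i(t)-r_i(t)\ge\tfrac12\big(R_i(t)-S_{i'}(t)\big)\qquad(-1<t\le2). \tag{15}$$

(a) Only the lower bound on $S_{i'}$ remains. Suppose that $\min\{1,R_i(t)\}-S_{i'}(t)>1804\eta$. Since $\Pr(X_{i'}\le-1)\le\eta$, we have $\Pr(-1<X_{i'}\le t)>2\eta$. Let $t_0\in(-1,t]$ be the largest point with $\Pr(t_0\le X_{i'}\le t)\ge2\eta$. Then $S_{i'}(t_0)\le S_{i'}(t)+2\eta$.

For every $t'\in[t_0,t+\xi]$, (14) gives

$$R_i(t')-S_{i'}(t')\ge R_i(t)-1800\eta-S_{i'}(t)-2\eta>2\eta .$$

By (15), this interval contains no good point of $i$. So $\Pr(t_0\le X_i\le t+\xi)\le\eta$.

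The rival has a good point $t'\in[t_0,t]$. Moving from $t'$ to $t+\xi$ lowers its sale probability by at most $\eta$. Using (14) again,

$$r_{i'}(t+\xi)\ge r_{i'}(t')-\eta\ge R_{i'}(t)-2\eta\ge R_{i'}(t+\xi)+\eta .$$

This contradicts $r_{i'}\le R_{i'}$.

(b) Suppose that both offers fall in $(2-\xi,2]$ with probability more than $3604\eta$. Take a median of each offer conditioned on this interval, and let $i$ be a primary whose median is the larger. Primary $i$ has a good point $t$ at or above its median. Then

$$S_{i'}(t)<S_{i'}(2-\xi)-1802\eta\le R_i(2-\xi)-1802\eta\le R_i(t)-2\eta .$$

By (15), $t$ is not good, which is a contradiction. Since $1-q_i\le S_i(2)\le1-q_i+\eta$ for both $i$, the claim follows. ∎

We now introduce terms used in the remaining proofs. For primary $i$, state $j$ *loses* at $t$ if $\rho_{i,j}(t)>R_i(t)+\eta$. It *wins* at $t$ if all other states lose there. An offer made in a losing state is not good. So, outside an event of probability at most $\eta$, an available channel is offered at a point of $[-1,2]$ where its state does not lose.

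Since $\rho_{i,j}\ge1/10$ and $\eta\le\Delta^3$, a state loses whenever its value in (9) exceeds that of another state by $\Delta^2$ or more. We call $z_{i,j}+\ell_j(t)$ the *score* of $j$ at $t$. A state therefore loses if its score exceeds that of another state of its class by $\Delta$ or more.

*Proof of Lemma 3.* The suprema defining $u_{i,j}$ may be taken over $t\in[-1,2]$, and $0\le\ell_j\le4$. Hence $|z_{i,j}|\le4$, and (9) gives

$$\log R_i(t)=\gamma_i-t-\theta(t-\sigma_i)^++O(\Delta). \tag{16}$$

*The upper end.* By Lemma 2, (13) and (14), some primary $i_0$ satisfies

$$R_{i_0}(2)=\bar S_{i_0'}(2)+O(\eta). \tag{17}$$

Thus $\log R_{i_0}(t)=-t+O(\theta)$, and $R_{i_0}(L)=1$ for some $L=O(\theta)$.

*The lower end.* Suppose that $R_i(t)<1-2\eta$. Then $\Pr(X_{i'}\le t)>2\eta$, so $i'$ has a good point at or below $t$. This implies $R_{i'}(t)\le1+\eta$.

Apply this implication with $i=i_0$ at $L+\xi$, and its contrapositive with $i=i_0'$ at $L-\xi$. By (14), we obtain $R_{i_0'}(L)=1+O(\eta)$. Consequently, for both $i$,

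$$S_{i'}(t)=R_i(t)+O(\eta)=e^{-t+O(\theta)}\qquad(1/8\le t\le15/8). \tag{18}$$

*The switching points.* By (9), all states of $\mathcal A$ lose at $t\ge\sigma_i+9w$, and all states of $\mathcal B$ lose at $t\le\sigma_i-9w$. With (13), this gives

$$S_i(\sigma_i+9w)-\eta\le\bar S_i(\tau_i)\le S_i(\sigma_i-9w)+\eta .$$

Since $\bar S_i(\tau_i)=e^{-1+O(\theta)}$ and $S_i$ is monotone, (18) forces $\sigma_i=1+O(\theta)$. Then (14) and (18) give $R_{i'}(\sigma_i)=\bar S_i(\tau_i)+O(\Delta)$.

As $L<\sigma_i$, evaluating (16) at $L$ gives $\gamma_i=L+O(\Delta)$. Taking logarithms in the previous identity now yields

$$L-\sigma_i-\theta(\sigma_i-\sigma_{i'})^+=-\tau_i-\theta(\tau_i-\tau_{i'})^++O(\Delta),\qquad i=1,2 .$$

Subtracting these equations gives $\sigma_1-\sigma_2=\tau_1-\tau_2+O(\Delta)$. Substituting back gives $\sigma_i=\tau_i+L+O(\Delta)$. Finally, (16) and (17) give $(1+\theta)L=O(\Delta)$, which proves the lemma. ∎

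We record two consequences. First, by (16) and (18), every interval $Y\subset(1/8,15/8)$ satisfies

$$\Pr(X_i\in Y)=\mu_i(Y)+O(\Delta). \tag{19}$$

Second, for primary $i$, all of $\mathcal B$ loses at $t\le\tau_i-\theta/2$ and all of $\mathcal A$ loses at $t\ge\tau_i+\theta/2$. So fix a class and its associated primary. In the work zones, and on the intervals $V_j^\pm$ of that class, we only need to compare scores within the class.

*Proof of Lemma 4.* Let $o$ be the ground state of the class of $j$, so that $z_o=0$. The following facts are read off from (5).

- On $V_j^+$ we have $\ell_j=0$. Also $\ell_o=1$ at the points of $V_j^+$ at distance at least $w$ from its ends.
- On $V_j^-$ we have $\ell_j=1$ and $\ell_o=0$.
- On $V_j^+\cup V_j^-$, every other state of the class has $\ell=4$.
- Outside the work zones, $\ell_o\le1$. If in addition $\operatorname{dist}(t,V_j^+)\ge w$, then $\ell_j(t)\ge\ell_o(t)+1$.

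(a) Suppose that $j$ minimizes $z_j$ in its class and $z_j<-1-\Delta$. Then $j$ wins on $V_j^+\cup V_j^-$. By (19), $q_{i,j}\ge\mu_i(V_j^+)+\mu_i(V_j^-)-O(\Delta)$. This contradicts (12) for large $N$.

Suppose instead that some $j$ has $z_j>1+\Delta$. Then $j$ loses everywhere outside the work zones. By (19) and (4), $q_{i,j}=O(M\Delta)=O(1/(nN^2))$. This again contradicts (12).

(b) Consider the points of $V_j^+$ at distance at least $w$ from its ends. There the score of $j$ is at most $1-\Delta$, and that of $o$ is $1$. By (a), all other scores in the class are at least $3-\Delta$. So $j$ wins there, and (19) gives the claim.

(c) Outside the work zones, $j$ loses at distance at least $w$ from $V_j^+$. Apply (19) to the $w$-neighborhood of $V_j^+$. ∎

*Proof of Lemma 5.* Fix a class, its associated primary $i$, and a point $t$ in a work zone. By Lemma 4(a), a state whose home contains $t$ has score at most $1+\Delta$. A state whose home is at distance at least $3w$ has score at least $2-\Delta$, so it loses. Therefore, at distance at least $3w$ from all steps of the class, the state prescribed by the walk wins.

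Now let $|t-t_e|<3w$ for a step $e$ of this class, from $j^-$ to $j^+$. All other states lose. The score of $j^-$ minus that of $j^+$ equals $(t-t_e^*)/w$, where

$$t_e^*=t_e+w(z_{j^+}-z_{j^-}),\qquad |t_e^*-t_e|\le(2+2\Delta)w .$$

So in this neighborhood $j^-$ wins for $t\le t_e^*-\Delta w$, and $j^+$ wins for $t\ge t_e^*+\Delta w$.

The neighborhood is at distance at least $7w$ from all steps of the other class. For the rival, the state $j^*$ therefore wins throughout it, with $\ell_{j^*}=0$. By (2), (9) and Lemma 3,

$$R_{i'}(t)=\bar S_i(t)\exp(\kappa_i+\Delta z_{j^*})$$

in this neighborhood. Here $\kappa_1=\gamma_2+\theta(\sigma_2-\tau_2)$ and $\kappa_2=\gamma_1$. Both are $O(\Delta)$ and do not depend on $e$.

In the work zones, $\log\bar S_i$ has slope $-\theta\lambda_i$. Also $\theta w=\Delta$ and $\bar S_i(t_e)=\bar S_i(\zeta)+O(M\Delta)$. So for $|t-t_e^*|\le\Delta w$, (18) gives

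$$\begin{aligned}S_i(t)&=e^{\kappa_i}\bar S_i(t_e)\exp\!\big(\Delta z_{j^*}-\Delta\lambda_i(z_{j^+}-z_{j^-})\big)+O(\Delta^2)\\&=e^{\kappa_i}\bar S_i(t_e)+\Delta\Phi_e+O(M\Delta^2).\end{aligned} \tag{20}$$

Let $j$ be a non-ground state of the class. Each component of $I_j\setminus V_j^+$ has the form $[t_e,t_{e'}]$, where $e$ enters $j$ and $e'$ leaves $j$. State $j$ wins on $(t_e^*+\Delta w,\ t_{e'}^*-\Delta w]$. Within the work zones, it loses outside the union of the intervals $(t_e^*-\Delta w,\ t_{e'}^*+\Delta w]$. Summing (20) over the at most $M$ components gives

$$q_{i,j}-m_j=e^{\kappa_i}\mu_i(I_j\setminus V_j^+)+\Delta\Big(\sum_{e\text{ enters }j}\Phi_e-\sum_{e\text{ leaves }j}\Phi_e\Big)+O(M^2\Delta^2).$$

Since $\mu_i(I_j\setminus V_j^+)=O(M\Delta)$, replacing $e^{\kappa_i}$ by $1$ costs $O(M\Delta^2)$. By (4), the total error is $O(\Delta)$.

By construction, $q_{i,j}=\mu_i(I_j)$, less $\Delta N^2b_\alpha$ if $j=A_\alpha^N$. Therefore

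$$m_j=\mu_i(V_j^+)-\Delta E_j+O(\Delta).$$

The lemma now follows from parts (b) and (c) of Lemma 4. ∎

*Proof of Theorem 1.* Closeness is Lemma 1, and the bound on $|y_\alpha|$ is Lemma 4(a).

Fix a ladder of either class, with associated primary $i$. Let $z^s$ be the normalized profit of rung $s$, with $z^0=0$, and let $\omega_s=z^s-z^{s-1}$.

Consider a loop in the zone starting at $\zeta$ that uses this ladder. It climbs the ladder while the other coordinate is some $j^\uparrow$, and descends it while the other coordinate is some $j^\downarrow$. By (10), its two steps between rungs $s-1$ and $s$ contribute

$$\bar S_i(\zeta)\big(z_{j^\uparrow}-z_{j^\downarrow}-2\lambda_i\omega_s\big)$$

to $E$ at rung $s$, and the negative of this at rung $s-1$. Summed over all loops that use the ladder, the contribution is $F-D\omega_s$, where

$$F=\sum_{\text{loops}}\bar S_i(\zeta)(z_{j^\uparrow}-z_{j^\downarrow}),\qquad 0\le D=2\lambda_i\sum_{\text{loops}}\bar S_i(\zeta)=O(dN^2).$$

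At a rung $1\le s<N$, the value of $E$ is therefore

$$D(\omega_{s+1}-\omega_s)=D(z^{s+1}-2z^s+z^{s-1}).$$

If this exceeds $C$, then $z^s>1-\Delta$ by Lemma 5. Lemma 4(a) then bounds it above by $4D\Delta=O(1)$. The same argument gives a lower bound. Hence $D(\omega_{s+1}-\omega_s)=O(1)$ for all $1\le s<N$, and so $D\omega_N=D\omega_s+O(N)$ for all $s$. Averaging over $s$ gives

$$D\omega_N=Dz^N/N+O(N)=O(dN).$$

It remains to evaluate $F$. Put $y'_\alpha=z_{A^N_\alpha}$. A positive $(\alpha,\beta)$-loop contributes $\bar S_1(\zeta)y_\beta$ to $F$ for ladder $A_\alpha$, and $-\bar S_2(\zeta)y'_\alpha$ for ladder $B_\beta$. A negative loop contributes the opposite amounts. By (3), the values at the top rungs are

$$E_{A^N_\alpha}=N^2(Py+b)_\alpha+O(dN),\qquad E_{B^N_\alpha}=N^2y'_\alpha+O(dN).$$

Take $K$ large in terms of $\theta$, and let $N\ge Kd$. If $(Py+b)_\alpha>Kd/N$, then $E_{A^N_\alpha}>C$, so $y'_\alpha>1-\Delta$ by Lemma 5. Then $E_{B^N_\alpha}>C$, so $y_\alpha>1-\Delta$. The other implication is symmetric. ∎

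### C. Proof of Section III-C

For $\epsilon\le1$, let $\Gamma_\epsilon$ be the set of penalties $1-s\epsilon/4$, $s=0,1,\dots$, that lie in $[-4,1]$. The *grid game* has one agent for each pair $(i,j)$ with $j\ge1$. That agent chooses a penalty in $\Gamma_\epsilon$ and receives $\phi_{i,j}$.

**Observation 2.** *In a $\delta$-close market, every $(\epsilon/2)$-equilibrium of the grid game is an $\epsilon$-NE of the market.*

*Proof.* We have $u_{i,j}>0$, and every penalty $x$ with positive profit lies in $(-3,1]$. Round $x$ down to the grid. The sale probability does not decrease, and the price falls by at most $(1+\delta)\epsilon/4<\epsilon/2$. So the best grid penalty earns at least $u_{i,j}-\epsilon/2$. ∎

*Proof of Theorem 2.* Let $P$ be half the identity matrix, so that $d=1$, and let $N=\lceil5K\rceil$. Then $n=O(k)$. Fix $\varsigma\in\{-1,1\}^k$. We show that $\mathcal M(P,0,N)$ has an NE with $\varsigma_\alpha y_\alpha\ge1-\Delta$ for all $\alpha$. Since $y$ is a function of the profit vector, this proves the theorem.

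*Approximate NEs with prescribed signs.* Let $\epsilon\le\Delta^6/25$. Consider pairs $(\psi,b)$, where $\psi$ is a profile on $\Gamma_\epsilon$ and $b\in[-1,1]^k$. In $\mathcal M(P,b,N)$, the sale probabilities depend continuously on $(\psi,b)$, uniformly in the penalty. Hence so do the $u_{i,j}$ and $y$.

Map $(\psi,b)$ to the set of pairs $(\hat\psi,\hat b)$ in which $\hat\psi$ consists of grid best responses to $\psi$ in $\mathcal M(P,b,N)$ and

$$\hat b_\alpha=\varsigma_\alpha\min\big\{1,\ (\tfrac14-\tfrac12\varsigma_\alpha y_\alpha)^+\big\}.$$

This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\psi,b)$.

By Observation 2, $\psi$ is an $\epsilon$-NE of $\mathcal M(P,b,N)$, so Theorem 1 applies. Since $|y_\alpha|\le3/2$,

$$\varsigma_\alpha(Py+b)_\alpha=\tfrac12\varsigma_\alpha y_\alpha+(\tfrac14-\tfrac12\varsigma_\alpha y_\alpha)^+\ge\tfrac14>K/N .$$

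By (11), $\varsigma_\alpha y_\alpha>1-\Delta$. This forces $b_\alpha=0$. So $\psi$ is an $\epsilon$-NE of $\mathcal M(P,0,N)$ with the required signs.

*Passing to the limit.* Let $\epsilon\to0$, with $\eta=5\sqrt\epsilon$. Choose a subsequence along which the strategies converge weakly, $u_{i,j}\to u^*_{i,j}$, and Lemma 2(b) holds for the same primary $i_0$. Define $\rho^*_{i,j}$ and $R_i^*$ from $u^*$ by (8). These are uniform limits of $\rho_{i,j}$ and $R_i$.

By Lemma 2(a), the limit profile satisfies $S_{i'}=\min\{1,R_i^*\}$ on $[-1,2)$. It therefore has no mass at or below $-1$ and no atom below $2$. The two parts of Lemma 2 together give $S_{i_0}(2-)=1-q_{i_0}$, so $i_0$ has no atom at $2$ either. It follows that $r_i\le R_i^*$ on $[-1,2]$, and that $r_i=\min\{1,R_i^*\}$ at almost every offer of primary $i$.

Along the sequence, good offers satisfy $\rho_{i,j}\le\min\{1,R_i\}+\eta$. By weak convergence, the limit of $\psi_{i,j}$ is carried by the closed set

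$$\{t\in[-1,2]:\rho^*_{i,j}(t)=\min\{1,R_i^*(t)\}\}.$$

So state $j$ earns exactly $u^*_{i,j}$. No offer in $[-1,2]$ earns more, because $r_i\le\rho^*_{i,j}$. Lower offers earn less because $\rho^*_{i,j}(-1)\ge2$, and higher offers earn nothing. The limit is thus an NE with profit vector $u^*$, and $\varsigma_\alpha y_\alpha\ge1-\Delta$ for all $\alpha$. ∎

### D. Proof of Section III-D

We use two published results.

- Finding an approximate NE of a rational polymatrix game, that is, a finite game whose payoffs are sums of pairwise terms, is in PPAD [12], [16].
- For some constant $\epsilon_0>0$, the following problem is PPAD-hard [11, Definition 4.3 and Theorem 4.7]. The input is a directed graph on $\{1,\dots,k\}$ and a threshold $T\in(\epsilon_0,1-\epsilon_0)$. The task is to find $\chi\in[0,1]^k$ such that, for every $\alpha$,

$$\sum_{\beta\to\alpha}\chi_\beta<T-\epsilon_0\Rightarrow\chi_\alpha\ge1-\epsilon_0,\qquad \sum_{\beta\to\alpha}\chi_\beta>T+\epsilon_0\Rightarrow\chi_\alpha\le\epsilon_0. \tag{21}$$

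*Proof of Theorem 3(a).* The grid game is a polymatrix game of polynomial size. Membership in PPAD follows from Observation 2.

For hardness, take an instance of (21). Put $P_{\alpha\beta}=-1/(2k)$ if $\beta\to\alpha$, and $P_{\alpha\beta}=0$ otherwise. Put $b_\alpha=(T-\frac12\operatorname{indeg}\alpha)/k$. Then

$$(Py+b)_\alpha=\frac1k\Big(T-\sum_{\beta\to\alpha}\frac{1+y_\beta}2\Big). \tag{22}$$

Use the construction with $\delta/2$ in place of $\delta$, and with $N=\lceil2Kk^2/\epsilon_0\rceil$. Let $\eta=\Delta^3$ and $\epsilon=\Delta^7$. Both are inverse polynomial in $k$.

*Rounding the market.* Compute each $f_j$ to accuracy $\epsilon^2$ at the multiples of $\epsilon$ in $[0,1]$. Interpolate linearly, and extend with slope one. Round each $q_{i,j}$ to accuracy $\epsilon/n$. This takes polynomial time.

The functions change by $O(\epsilon)$ uniformly. The bounds on slopes and on probability ratios also change by $O(\epsilon)$. Since $f_{j+1}-f_j\ge\Delta/25$ before rounding, the order of the states is preserved. So the rounded market is $\delta$-close.

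*Accuracy.* Take an $\epsilon$-NE of the rounded market and view it as a profile in $\mathcal M(P,b,N)$. At penalties $x\ge-1$, the profits in the two markets differ by $O(\epsilon)$. Lower penalties have negative profit in both. So the values $u_{i,j}$ differ by $O(\epsilon)$.

By Observation 1, an offer that is not good in $\mathcal M(P,b,N)$ has regret at least $\eta/25-O(\epsilon)\ge\eta/50$ in the rounded market. In each state, such offers have probability at most $50\epsilon/\eta\le\eta$. The profile is therefore $\eta$-accurate, and Theorem 1 applies.

*Decoding.* Maximize the product of $f_j(x)-c$ and the probability that primary 1 makes no offer at or below $x$, over the multiples $x$ of $\epsilon$ in $[0,1]$. This gives $u_{2,j}$ to accuracy $O(\epsilon)$, and hence $y$ to accuracy $O(\Delta^6)$. As $|y_\alpha|\le1+\Delta$, we obtain a rational $\chi\in[0,1]^k$ with $|\chi_\alpha-(1+y_\alpha)/2|\le\Delta$ for all $\alpha$.

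Suppose that $\sum_{\beta\to\alpha}\chi_\beta<T-\epsilon_0$. By (22),

$$(Py+b)_\alpha>\frac{\epsilon_0-k\Delta}{k}\ge\frac{\epsilon_0}{2k}\ge\frac{Kd}{N}.$$

By (11), $\chi_\alpha\ge1-2\Delta\ge1-\epsilon_0$. The other condition in (21) follows in the same way. ∎

*Proof of Theorem 3(b).* We use the standard method of guessing aggregate quantities and then solving a linear program. There are $2^{O(1/\epsilon)}$ pairs $(\hat r_1,\hat r_2)$ of nonincreasing functions from $\Gamma_\epsilon$ to the multiples of $\epsilon/64$ in $[0,1]$. For each pair, look for a grid profile with two properties:

- $|r_i-\hat r_i|\le\epsilon/64$ on $\Gamma_\epsilon$;
- each $\psi_{i,j}$ is supported on points that maximize $(f_j-c)\hat r_i$ over $\Gamma_\epsilon$ up to $\epsilon/4$.

This is a linear feasibility problem. Since $|f_j-c|\le8$ on the grid, replacing $r_i$ by $\hat r_i$ changes profits by at most $\epsilon/8$. So an exact equilibrium of the grid game is feasible for the pair obtained by rounding its sale probabilities down. Conversely, every feasible profile is an $(\epsilon/2)$-equilibrium of the grid game. Observation 2 completes the proof. ∎

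### E. Proof of Section IV

*Proof of Theorem 4.* Start from the rounded market in the proof of Theorem 3(a), and keep its state probabilities.

(a) All $f_j$ are linear on the same $1/\epsilon+2$ consecutive intervals, and the slopes of each $g_j$ lie in $[2/3,2]$. Let $\Lambda$ be continuous, with $\Lambda(0)=0$ and slope $3^s$ on the $s$-th interval. The slopes of $\Lambda\circ g_j$ are nondecreasing, so this function is convex.

Replace $g_j$ by $\Lambda\circ g_j$ and $v$ by $\Lambda(1)$. At any prices, the secondary makes the same choice as before, so the game is unchanged. The new description has polynomial length.

(b) On $[1/25,1]$ we have $1/30\le f_j-c\le2$. Define

$$U(x+j)=100^j\,(f_j(x)-c),\qquad x\in[1/25,1],\quad j=1,\dots,n .$$

Interpolate linearly between these intervals, and extend with slope one beyond them. Then $U$ is continuous and strictly increasing. Take the market with inverse penalty functions $c+U(x+j)$. Its penalties are $h(p)-j$, where $h(p)=U^{-1}(p-c)$.

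At penalties $x\ge1/25$, the profit in state $j$ is multiplied by $100^j$. Lower penalties earn at most $100^j(f_j(1/25)-c)\le100^j/20$, while the penalty $1$ earns at least $100^j/10$. Hence each $u_{i,j}$ is multiplied by $100^j$, and every offer that is not good in $\mathcal M(P,b,N)$ still has regret at least $\eta/50$. Every $\epsilon$-NE of the new market is therefore $\eta$-accurate in $\mathcal M(P,b,N)$, and it is decoded as before. ∎
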